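\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\php}{\mathsf{PHP}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\size}{\mathsf{size}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Tight Bound on OBDD Join Refutations for Pigeonhole Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tveretina, Sinz and Zantema proved that refuting the pigeonhole formula with $n+1$ pigeons and $n$ holes by conjunctions of OBDDs requires size $\Omega(1.025^n)$, and later raised this bound to $\Omega(1.14^n)$. We determine the minimum size up to a constant factor: it is $\Theta(n^2\,2^{n/2})$. The lower bound holds for a single intermediate OBDD, even if the variable order may be changed between conjunctions. The base $\sqrt2$ remains optimal when OBDDs are replaced by structured DNNF circuits. For OBDDs we also prove a lower bound $\Omega(2^{n/4})$ for any number $m>n$ of pigeons. Projection and weakening are excluded throughout.
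\end{abstract}

\section{Introduction}

The pigeonhole formula $\php_n$ is a CNF asserting that $n+1$ pigeons can be put into $n$ holes with no hole shared. It is one of the standard tests for a method of proving unsatisfiability. Haken \cite{H85} showed that it is exponentially hard for resolution.

Ordered Binary Decision Diagrams (OBDDs) \cite{B86,W00} give another such method: build an OBDD for each clause, and form conjunctions until the constant false appears. In the proof system of Atserias, Kolaitis and Vardi \cite{AKV04} these are the rules \emph{axiom} and \emph{join}. That system also has \emph{projection} and \emph{weakening}, and projection suffices for polynomial refutations of $\php_n$ \cite{CZ09}. We study refutations without these two rules.

Groote and Zantema \cite{GZ03} proved an exponential lower bound for one particular way of joining the clauses of $\php_n$. Tveretina, Sinz and Zantema \cite{TSZ09} proved the bound $\Omega(1.025^n)$ for all ways of joining them and all variable orders. Their journal paper \cite{TSZ10} gives $\Omega(1.14^n)$, the best explicit bound that we know of. Itsykson, Knop, Romashchenko and Sokolov \cite{IKRS17} added a \emph{reordering} rule and obtained a bound $2^{\Omega(n)}$ by examining the last join. It matters that the two arguments of a join have the same order: with arbitrary nondeterministic read-once branching programs as lines, $\php_n$ has polynomial refutations \cite{BIKRS21}.

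In this paper we show that the minimum size of an OBDD refutation of $\php_n$ is
\[ \Theta\bigl(n^2\,2^{n/2}\bigr), \qquad 2^{1/2}=1.414\ldots, \]
both with and without reordering. So reordering saves at most a constant factor on this formula. We also give two extensions. The base $\sqrt2$ is optimal for refutations by joins of structured DNNF circuits, which include the SDD and d-SDNNF systems without weakening of Berkholz and Micun \cite{BM26}. For the formula with any number $m>n$ of pigeons, OBDD refutations have size $\Omega(2^{n/4})$, where $2^{1/4}>1.189$.

The proof draws on several earlier ideas. We color the matrix of variables black and white according to the order, as in \cite{GZ03,TSZ09}, and we study the last join, as in \cite{IKRS17}. De Colnet and Mengel \cite{dCM22}, working with Tseitin formulas, restrict the two arguments of the last join and conjoin them to obtain a hard satisfiable formula. We do this for $\php_n$ at the cost of only three holes, and obtain the function that recognizes permutation matrices. The counting argument for that function is classical \cite{JS82,KMW91,J12}, and it then yields the base $\sqrt2$. Most of our work goes into the factor $n^2$. We show that a nearly optimal order must read the middle of the matrix essentially row by row or column by column, and we count the nodes for such orders directly.

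Section \ref{prel} fixes the notation. Section \ref{result} proves the tight bound, Section \ref{ext} proves the extensions, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prel}

We regard a CNF as a set of clauses. A \emph{model} is a satisfying assignment.

\subsection{Ordered Binary Decision Diagrams}

An OBDD is an acyclic decision diagram with terminals $0$ and $1$ in which every path tests variables in increasing order with respect to a total order $\prec$. We write $\B(\varphi,\prec)$ for the reduced OBDD of $\varphi$. Its size is its number of internal nodes. Assigning constants to variables does not increase the size \cite{W00}.

\begin{definition}[OBDD refutation]\label{ref}
An OBDD refutation of a CNF $\varphi$ is a sequence $\B(\varphi_1,\prec_1),\dots,\B(\varphi_l,\prec_l)$ in which $\varphi_l$ is unsatisfiable and each member is obtained by one of the following rules.
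\begin{itemize}
\item (Axiom) $\varphi_i$ consists of one clause of $\varphi$.
\item (Join) $\varphi_i=\varphi_j\cup\varphi_k$ for some $j,k<i$, and the orders $\prec_i,\prec_j,\prec_k$ coincide.
\item (Reordering) $\varphi_i=\varphi_j$ for some $j<i$, and $\prec_i$ is arbitrary.
\end{itemize}
The size of the refutation is the sum of the sizes of its OBDDs.
\end{definition}

The refutations of \cite{TSZ09} are those that use a single order.

Fix an order. The \emph{cut} $t$ colors the first $t$ variables white and the others black. A \emph{subfunction} at this cut is obtained by assigning values to all white variables. Two models of $\varphi$ are \emph{separated} if the white part of one of them, combined with the black part of the other, falsifies $\varphi$. A \emph{fooling set} is a set of pairwise separated models. We use the following form of the structure theorem for OBDDs \cite{SW93}.

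\begin{lemma}\label{fool}
If $\varphi$ has a fooling set $\mathcal F$ at some cut, then $\size(\B(\varphi,\prec))\ge|\mathcal F|-1$. Suppose also that changing the first black variable $x$ turns every member of $\mathcal F$ into a non-model. Then at least $|\mathcal F|$ nodes are labeled $x$.
\end{lemma}

\begin{proof}
The white parts of the members of $\mathcal F$ give distinct satisfiable subfunctions. Hence they lead to distinct nodes other than the terminal $0$. Under the second assumption these subfunctions depend on $x$, so their nodes are labeled $x$.
\end{proof}

\subsection{The pigeonhole formula}

The formula $\php^m_n$ has variables $P_{aj}$ for $1\le a\le m$ and $1\le j\le n$. We view them as the \emph{cells} of a matrix with a row for each pigeon and a column for each hole. Its clauses are
\[
\bigvee_{j=1}^n P_{aj}\quad\text{(positive)},\qquad\qquad
\lnot P_{aj}\vee\lnot P_{bj}\quad(a\ne b)\quad\text{(negative)}.
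\]
Put $\php_n=\php_n^{n+1}$ and $\Q_N=\php^N_N$. The formula $\php_n$ is minimally unsatisfiable. The models of $\Q_N$ are the $N\times N$ permutation matrices.

Fix a cut. A negative clause is \emph{crossing} if one of its cells is white and the other is black. Two models $\sigma,\tau$ of a set $G$ of these clauses are separated in each of the following situations.
\begin{itemize}
\item[(R)] The positive clause of some row is in $G$, and in this row $\sigma$ has only white ones and $\tau$ has only black ones.
\item[(C)] Some crossing clause is in $G$, and $\sigma$ sets its white cell to $1$ while $\tau$ sets its black cell to $1$.
\end{itemize}
A \emph{line} is a row or a column. A row is \emph{active} for $G$ if its positive clause is in $G$. A column is \emph{active} for $G$ if it contains a crossing clause of $G$.

The \emph{trace} of a permutation matrix is the pair $(A,B)$, where $A$ is the set of rows and $B$ the set of columns containing its white ones. If the white part of one permutation matrix and the black part of another together form a permutation matrix, then the two have the same trace.

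\section{The main result}\label{result}

We begin with a lemma on colored matrices. Let $h=\lfloor N/2\rfloor$, and let $H$ be the binary entropy function. A \emph{straight coloring} of an $N\times N$ matrix is one whose white cells form $h$ complete rows or $h$ complete columns.

\begin{lemma}\label{matrix}
Let $\varepsilon>0$, and let $N$ be sufficiently large. Suppose the cells of an $N\times N$ matrix are ordered so that at most $2N^42^N$ traces occur at each cut. Then some cut differs from a straight coloring in at most $\varepsilon N^2$ cells.
\end{lemma}

\begin{proof}
Let $\gamma>0$ be small in terms of $\varepsilon$. Assign to each permutation matrix the triple $(t,A,B)$, where $t$ is the position of its $h$-th one and $(A,B)$ is its trace at the cut $t$. At most $2N^62^N$ triples occur, and each is assigned to at most $h!\,(N-h)!$ matrices. Call a triple \emph{clean} if, at the cut $t$, the block $A\times B$ has at most $\gamma N^2$ black cells and the block $\overline A\times\overline B$ has at most $\gamma N^2$ white cells.

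Suppose $A\times B$ has more than $\gamma N^2$ black cells. Then at least $\gamma N/2$ of its rows have at least $\gamma N/2$ black cells each. Expose a random bijection $A\to B$ on $q=\lfloor\gamma N/4\rfloor$ of these rows, one at a time. Each step hits a black cell with conditional probability at least $\gamma/4$. The same reasoning applies to white cells in $\overline A\times\overline B$. So a triple that is not clean is assigned to at most $(1-\gamma/4)^q\,h!\,(N-h)!$ matrices.

Since $\binom Nh\ge2^N/(N+1)$, these triples together account for $o(N!)$ matrices. Hence there are at least $\frac12\binom Nh$ clean triples. We can therefore fix $t$ with at least $2^{(1-\gamma)N}$ clean pairs $(A,B)$.

On sets of size $h$ use the metric $d(A,A')=|A\setminus A'|$, and put $\rho=\sqrt{2\gamma}\,N$. For clean pairs $(A,B)$ and $(A',B')$, the block $(A\setminus A')\times(B\setminus B')$ has at most $\gamma N^2$ cells of each color. Thus
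\[ d(A,A')\le\rho\qquad\text{or}\qquad d(B,B')\le\rho. \]
Suppose two clean pairs $(A_1,B_1)$ and $(A_2,B_2)$ have $d(A_1,A_2)>2\rho$. Then $d(B_1,B_2)\le\rho$. For any clean $(A,B)$, the set $A$ is at distance more than $\rho$ from $A_1$ or from $A_2$, so $d(B,B_1)\le2\rho$. Consequently either all the sets $A$ or all the sets $B$ lie in a ball of radius $2\rho$. By symmetry assume the latter.

Such a ball has at most $2^{H(4\sqrt{2\gamma})N}$ members. Put $\eta=\gamma+H(4\sqrt{2\gamma})$. Then one set $B$ forms a clean pair with every member of a family $\mathcal A$ of size at least $2^{(1-\eta)N}$.

Call a row \emph{typical} if the fraction of members of $\mathcal A$ containing it lies in $[\frac13,\frac23]$. By subadditivity of entropy, at most $\eta N/(1-H(\frac13))\le13\eta N$ rows are not typical. Averaging the definition of clean over $\mathcal A$ shows that the typical rows have at most $3\gamma N^2$ black cells in the columns $B$, and at most $3\gamma N^2$ white cells in the other columns. So the cut differs from the straight coloring with white columns $B$ in at most $(13\eta+6\gamma)N^2$ cells. This is at most $\varepsilon N^2$ for small $\gamma$.
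\end{proof}

The next lemma connects refutations with permutation matrices. The two arguments of the last join are restricted by two different assignments to the same variables.

\begin{lemma}\label{last}
Let $n\ge4$ and $N=n-3$. Every OBDD refutation of $\php_n$ contains two OBDDs with the same order that have restrictions representing CNFs $G_1$ and $G_2$ with $G_1\cup G_2=\Q_N$, on a common $N\times N$ submatrix.
\end{lemma}

\begin{proof}
The first unsatisfiable CNF in the refutation is the join of two satisfiable CNFs $F_1$ and $F_2$. By minimal unsatisfiability, $F_1\cup F_2=\php_n$. For $i=1,2$ choose a clause $C_i$ of $\php_n$ that is not in $F_i$. Choose a set $I$ of four rows containing all rows that occur in $C_1$ or $C_2$. Choose a set $J$ of three columns containing the column of each negative clause among $C_1,C_2$.

Define an assignment $\rho_i$ to all cells that lie in a row of $I$ or in a column of $J$.
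\begin{itemize}
\item If $C_i$ is the positive clause of row $a$, match the three rows of $I\setminus\{a\}$ with the columns of $J$, and set these three cells to $1$.
\item If $C_i=\lnot P_{aj}\vee\lnot P_{bj}$, set $P_{aj}=P_{bj}=1$. Match the other two rows of $I$ with the other two columns of $J$, and set these two cells to $1$.
\end{itemize}
All other cells in the domain of $\rho_i$ are set to $0$.

Except for $C_i$, the assignment $\rho_i$ satisfies the positive clauses of the rows $I$ and all negative clauses that meet its domain. It turns the remaining clauses into the clauses of $\Q_N$ on the unassigned submatrix, in a way that does not depend on $i$. Each of these remaining clauses is in $F_1$ or in $F_2$. So we can take $G_i=F_i|_{\rho_i}$.
\end{proof}

This already gives the correct base, with an explicit bound for small $n$ too.

\begin{corollary}\label{explicit}
For $n\ge4$, every OBDD refutation of $\php_n$ contains an OBDD of size at least $\frac14\sqrt{n-3}\cdot2^{n/2}-1$.
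\end{corollary}

\begin{proof}
In an OBDD for $\Q_N$ every accepting path tests every cell. The permutation matrices that leave a given node by its $1$-edge have a common trace $(A,B)$ at the cut just before the cell tested there. So there are at most $a!\,(N-1-a)!$ of them, where $a=|A|$. For each $a<N$, every permutation matrix passes such a node when its $(a+1)$-th one is read. The number of nodes is therefore at least
\[ \sum_{a=0}^{N-1}\frac{N!}{a!\,(N-1-a)!}=N2^{N-1}. \]
If the two OBDDs of Lemma \ref{last} have sizes $s_1$ and $s_2$, the product construction gives $(s_1+1)(s_2+1)\ge N2^{N-1}$.
\end{proof}

For the exact order of growth we construct fooling sets for $G_1$ and $G_2$ separately. For the rest of this section $N$ is sufficiently large and $\delta=1/1000$. A set of parallel lines is \emph{uniform} at a cut if each has between $0.47N$ and $0.53N$ white cells, and any two differ in color in at most $\delta N$ positions. We use the following case of Hoeffding's inequality:
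\begin{equation}\label{coins}
\Pr[\text{more than $0.4N$ heads in at most $0.6N$ fair coin tosses}]\le e^{-N/30}.
\end{equation}
In the next two lemmas we fix $G\subseteq\Q_N$, an order and a cut, and $x$ denotes the first black cell.

\begin{lemma}\label{rows}
Let $K$ be a uniform set of at most $0.6N$ rows, all active for $G$.
\begin{enumerate}
\item[(a)] Let $D$ be a set of at most $\delta N$ columns, each containing a crossing clause of $G$ that avoids the rows $K$. If $G$ has at most $N-|D|$ positive clauses, then it has a fooling set of size at least $2^{|K|+|D|-1}$.
\item[(b)] If $x$ lies in an active row outside $K$, then at least $2^{|K|-1}$ nodes of $\B(G,\prec)$ are labeled $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give each column the color that it has in one fixed row of $K$. Each row of $K$ has at least $(0.47-\delta)N$ white cells in white columns, and the same holds for black. By \eqref{coins}, at least half of the maps $\beta:K\to\{\text{white},\text{black}\}$ take each value at most $0.4N$ times.

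For such a map, treat the rows $a\in K$ in turn. Put a one in a cell of row $a$ that has color $\beta(a)$ and lies in an empty column of color $\beta(a)$ outside $D$. There are always at least $(0.47-2\delta-0.4)N>0$ choices. Next, in each column of $D$, set either the white or the black cell of its crossing clause to $1$. At most $N-|D|-|K|$ active rows lie outside $K$, and exactly this many columns are still empty. Give each of these rows a one in an empty column of its own.

The result is a model of $G$, and each row of $K$ has exactly one $1$. Different maps $\beta$ give models separated by (R). Different choices in $D$ give models separated by (C).

(b) Place the rows of $K$ as above, avoiding the column of $x$ instead of $D$. Set $x=1$ and complete to a permutation matrix. These models are separated by (R), and changing $x$ falsifies the positive clause of its row. Apply Lemma \ref{fool}.
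\end{proof}

Columns are harder to handle, because an active column may contain just one crossing clause of $G$. Setting a cell of that clause need not help to satisfy the positive clauses.

\begin{lemma}\label{columns}
Let $U$ be a uniform set of columns, and let $X$ be a set of at most $\delta N$ active rows. Let $K\subseteq U$ consist of at most $0.6N$ columns, each containing a crossing clause of $G$ that avoids the rows $X$. A \emph{placement} of $X$ selects one cell in each row of $X$, in distinct columns outside $K$.
\begin{enumerate}
\item[(a)] Suppose there are $p$ placements, any two of which select cells of different colors in some row. Then $G$ has a fooling set of size at least $p\,2^{|K|}/(2N+2)$.
\item[(b)] Suppose $X=\emptyset$, at least $0.1N$ columns of $U$ are not active, and $x$ lies outside the columns $K$ and occurs in a negative clause of $G$. Then at least $2^{|K|-1}$ nodes of $\B(G,\prec)$ are labeled $x$.
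\end{enumerate}
\end{lemma}

\begin{proof}
Give each row the color that it has in one fixed column of $U$. We fill the columns of $K$ one at a time by a random process, and \emph{mark} some of the rows that receive a one. All choices other than the coin tosses follow a fixed rule.

To fill column $j$, choose unmarked rows $a,b\notin X$ such that $a$ and $P_{aj}$ are white, and $b$ and $P_{bj}$ are black. This is possible for every $j\in U$ as long as at most $0.41N$ rows of each color are marked, because $0.47-2\delta>0.41$. Say that rows $u,v\notin X$ \emph{conflict} if $\lnot P_{uj}\vee\lnot P_{vj}$ is a crossing clause of $G$. Define two sets of rows by the first case that applies.
\begin{center}
\begin{tabular}{ll}
$a$ and $b$ conflict: & $\{a\}$ and $\{b\}$;\\
$a$ conflicts with some $b'$: & $\{a,b\}$ and $\{b'\}$;\\
some $a'$ conflicts with $b$: & $\{a,b\}$ and $\{a'\}$;\\
some $a',b'$ conflict, with $P_{a'j}$ white: & $\{a,b'\}$ and $\{a',b\}$.
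\end{tabular}
\end{center}
One of the cases applies by the assumption on $K$. In every case the following hold.
\begin{itemize}
\item Putting ones in column $j$ in the rows of either set violates no negative clause of $G$.
\item The two resulting fillings of the column are separated as in (C).
\item Each of $a$ and $b$ belongs to exactly one of the two sets.
\end{itemize}
Toss a fair coin to select one set, fill the column accordingly, and mark those of $a,b$ that belong to this set. Abort if more than $0.4N$ rows of one color are now marked.

Given the past, each step marks a white row with probability $\frac12$, and a black row with probability $\frac12$. By \eqref{coins} the process aborts with probability at most $2e^{-N/30}$.

The number of marked rows minus the number of steps is a martingale with increments in $\{-1,0,1\}$. Its final value $Z$ is an integer with $Z\le N$, $\mathbb EZ=0$ and $\mathbb EZ^2\le N$. From $0=\mathbb EZ\le N\Pr[Z\ge0]-\Pr[Z<0]$ and from Chebyshev's inequality we get
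\[ \Pr[Z\ge0]\ge\frac1{N+1},\qquad \Pr[Z<-\delta N]\le\frac1{\delta^2N}. \]
Each run that does not abort has probability $2^{-|K|}$. Hence at least $2^{|K|}/(2N+2)$ such runs have $Z\ge0$, and at least $2^{|K|-1}$ have $Z\ge-\delta N$. Models extending two different runs are separated by (C) in the first column where the coins differ.

(a) Take a run with $Z\ge0$, and set the cells of one of the $p$ placements to $1$. At most $N-|X|-|K|$ rows outside $X$ are unmarked, and exactly this many columns are empty. Give each of these rows a one in an empty column of its own. This is a model of $G$ in which each row of $X$ has exactly one $1$. Models from the same run and different placements are separated by (R).

(b) Take a run with $Z\ge-\delta N$. Choose a clause $\lnot x\vee\lnot y$ of $G$, and let $y$ be the only one in the column of $x$. Take $r=\lceil\delta N\rceil+1$ further columns of $U$ that are not active. In each of them in turn, choose $a,b$ as above, put ones in both rows, and mark both. This violates no clause of $G$, and at most $0.41N$ rows of each color get marked.

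Now $|K|+r+1$ columns are filled, and at least $|K|-\delta N+2r\ge|K|+r+1$ rows are marked. Give each unmarked row a one in an empty column of its own. We obtain a model, and changing $x$ violates $\lnot x\vee\lnot y$. Apply Lemma \ref{fool}.
\end{proof}

Fix a direction, either rows or columns, and consider only lines in that direction. Two lines are \emph{far} at the cut $t$ if they differ in color in more than $\delta N$ positions. Let $\nu(t)$ be the maximum number of disjoint far pairs. For each $t$ fix such a family of pairs, and call the other $N-2\nu(t)$ lines \emph{regular} at $t$. No two regular lines are far.

\begin{lemma}\label{regular}
Let $G_1\cup G_2=\Q_N$, and suppose that $\B(G_1,\prec)$ and $\B(G_2,\prec)$ have size at most $N^22^{N/2}$. Let $0.499N^2\le t\le0.521N^2$ and $\nu(t)\le\delta N/8$. Then the following hold at the cut $t$.
\begin{enumerate}
\item[(a)] The number of white cells of each regular line is within $2\delta N$ of $t/N$. In particular the regular lines form a uniform set.
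\item[(b)] For $i=1,2$, fewer than $0.6N$ regular lines are active for $G_i$.
\item[(c)] $\nu(t)\le6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nu=\nu(t)$. By Lemma \ref{fool}, fooling sets for $G_1$ and $G_2$ have size at most $M=N^22^{N/2}+1$.

(a) If a regular line has $w$ white cells, then $|t-Nw|\le\delta N^2+2\nu N\le2\delta N^2$.

(b) Otherwise take $\lfloor0.6N\rfloor$ such lines. Lemma \ref{rows}(a) with $D=\emptyset$, or Lemma \ref{columns}(a) with $X=\emptyset$ and $p=1$, gives a fooling set larger than $M$.

(c) Assume $\nu\ge1$, and put $L=\lfloor\delta N/\nu\rfloor$. For each of the $\nu$ far pairs choose $L$ positions in which its two lines differ. As $\nu L\le\delta N$, we can choose disjoint sets of positions for different pairs. We claim that
\begin{equation}\label{product}
M^2\ge\frac{2^{N-2\nu}(L+1)^\nu}{(2N+2)^2}.
\end{equation}

\emph{The lines are rows.} The chosen positions are columns. In each of them, the two rows of the corresponding pair give a crossing clause of $\Q_N$. Partition these columns into $D_1$ and $D_2$ so that the clauses for $D_i$ lie in $G_i$. Let $K_i$ be the set of regular rows active for $G_i$. Then $|K_1|+|K_2|\ge N-2\nu$. By (b), $G_i$ has at most $0.6N+2\nu\le N-|D_i|$ positive clauses. Applying Lemma \ref{rows}(a) to both CNFs gives $M^2\ge2^{N-2\nu+\nu L-2}$, which implies \eqref{product}.

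\emph{The lines are columns.} The chosen positions are rows. Partition them into $X_1$ and $X_2$ so that the rows of $X_i$ are active for $G_i$. Let $K_i$ be the set of regular columns containing a crossing clause of $G_i$ that avoids $X_1\cup X_2$. Every regular column has cells of both colors outside these rows, so $|K_1|+|K_2|\ge N-2\nu$.

By (b) we can fix a placement of $X_i$ in regular columns outside $K_i$. A row chosen for a far pair $e$ has cells of both colors in the two columns of $e$. So we can reverse the color of its selected cell by moving that cell to one of these two columns. Let $L_{e,i}$ be the number of rows of $X_i$ chosen for $e$. Moving at most one row for each pair gives $\prod_e(1+L_{e,i})$ placements as required in Lemma \ref{columns}(a). Since $(1+L_{e,1})(1+L_{e,2})\ge1+L$, applying that lemma to both CNFs gives \eqref{product}.

From \eqref{product} and $L+1>\delta N/\nu$ we obtain
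\[ \Bigl(\frac{\delta N}{4\nu}\Bigr)^{\nu}=O(N^6). \]
The base is at least $2$, so $\nu=O(\log N)$. Then the base is $N^{1-o(1)}$, so $\nu\le6$.
\end{proof}

\begin{theorem}\label{main}
Every OBDD refutation of $\php_n$, with reordering allowed, contains an OBDD of size $\Omega(n^22^{n/2})$. There is an OBDD refutation of $\php_n$ with a single order and total size $O(n^22^{n/2})$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take $G_1$, $G_2$ and their common order from Lemma \ref{last}. It suffices to show that one of their OBDDs has size $\Omega(N^22^{N/2})$. So assume that both have size at most $N^22^{N/2}$.

Consider any cut. If the white parts of two permutation matrices give the same subfunction of $G_1$ and the same subfunction of $G_2$, then they give the same subfunction of $\Q_N$. In that case the two matrices have the same trace. Hence there are at most $(N^22^{N/2}+1)^2\le2N^42^N$ traces.

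Lemma \ref{matrix} with $\varepsilon=\delta^2/20$ gives a cut $t_0$ close to a straight coloring. If this coloring has white rows, let the lines be the columns. Otherwise let them be the rows. In the straight coloring all lines look the same. At the cut $t_0$, at most $2\varepsilon N/\delta=\delta N/10$ lines differ from this common pattern in more than $\delta N/2$ positions. Every far pair contains one of them, so $\nu(t_0)\le\delta N/10$.

Put $t_1=t_0+\lfloor N^2/50\rfloor$. Since $|t_0-hN|\le\varepsilon N^2$, we have $[t_0,t_1]\subseteq[0.499N^2,0.521N^2]$. Advancing the cut by one cell changes only one line, so $\nu(t+1)\le\nu(t)+1$. By induction and Lemma \ref{regular}(c),
\[ \nu(t)\le6\qquad\text{for all } t\in[t_0,t_1]. \]

Call the cells in positions $t_0+1,\dots,t_1$ the \emph{window}. Let $W$ be the set of lines that are regular at both $t_0$ and $t_1$. Then $|W|\ge N-24$. By Lemma \ref{regular}(a), each line of $W$ has at least $(t_1-t_0)/N-4\delta N\ge N/100$ cells in the window.

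We assign to each line of $W$ an index $i\in\{1,2\}$ with two properties:
\begin{itemize}
\item the line is active for $G_i$ at every cut in $[t_0,t_1]$;
\item if the line is a column, at least half of its window cells occur in negative clauses of $G_i$.
\end{itemize}
For a row, choose $i$ so that $G_i$ contains its positive clause. For a column, the clause on its first and last cells is crossing throughout $[t_0,t_1]$. So the column is active throughout for one of the CNFs, say $G_1$. If it is also active throughout for $G_2$, choose $i$ by majority, since every cell occurs in a negative clause of $G_1$ or $G_2$. Otherwise there is a cut in $[t_0,t_1]$ at which all its crossing clauses lie in $G_1$. Every cell of the column occurs in one of these clauses, so we choose $i=1$.

Some set $W'\subseteq W$ of at least $N/2-12$ lines receives the same index $i$. Let $x$ be a window cell in a line of $W'$. If the lines are columns, require also that $x$ occurs in a negative clause of $G_i$. There are at least $(N/2-12)N/200$ such cells.

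Consider the cut just before $x$. Let $K$ be the set of lines of $W'$ that are regular at this cut and do not contain $x$. Then $|K|\ge N/2-25$. By Lemma \ref{regular}(b), $|K|<0.6N$, and at least $0.4N-12$ regular lines are not active for $G_i$. Thus Lemma \ref{rows}(b) applies, or Lemma \ref{columns}(b) applies with $U$ the set of regular columns. In either case at least $2^{N/2-26}$ nodes are labeled $x$. Summing over $x$ gives
\[ \size(\B(G_i,\prec))\ge\Bigl(\frac N2-12\Bigr)\frac N{200}\,2^{N/2-26}=\Omega(N^22^{N/2}). \]

\emph{Upper bound.} Order the cells row by row. For each column $j$, derive the set $E_j$ of its negative clauses by joining the clauses $\lnot P_{aj}\vee\lnot P_{bj}$, $a<b$, in lexicographic order of $(b,a)$. An intermediate CNF says that at most one of the first $b-1$ cells is $1$, and that $P_{bj}$ excludes the first $a$ cells. Its OBDD has size $O(n)$. Also derive the set $E_0$ of all positive clauses, one clause at a time, by OBDDs of size $O(n^2)$. All this has total size $O(n^4)$.

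Next derive
\[ E_0\cup E_1\cup\dots\cup E_{\lfloor n/2\rfloor}\qquad\text{and}\qquad E_{\lfloor n/2\rfloor+1}\cup\dots\cup E_n, \]
adding one column at a time. An OBDD for $k$ of these columns, with or without $E_0$, needs to remember only which of the $k$ columns contain a one, and whether the current row does. So it has at most $n(n+1)2^{k+1}$ nodes. The sum over $k\le\lceil n/2\rceil$ is $O(n^22^{n/2})$. The join of the two displayed CNFs is the terminal $0$.
\end{proof}

\section{Two extensions}\label{ext}

\subsection{Structured circuits}

A DNNF is a circuit over literals and constants, with binary $\wedge$- and $\vee$-gates, in which the two inputs of each $\wedge$-gate involve disjoint sets of variables. It is \emph{structured} if these splits of the variables follow one binary tree, called a vtree. We use three known facts \cite{PD08,dCM22}.
\begin{itemize}
\item Restriction preserves the vtree and does not increase the size.
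\item The conjunction of circuits of sizes $s_1,s_2$ with the same vtree has a structured DNNF of size $O(s_1s_2)$.
\item OBDDs with a common order translate into structured DNNFs with a common vtree, with polynomial overhead in the number of variables.
\end{itemize}
Structured DNNF refutations are defined as in Definition \ref{ref}, with vtrees in place of orders and any structured DNNF for $\varphi_i$ as the $i$-th line.

\begin{theorem}
Every structured DNNF refutation of $\php_n$ contains a circuit of size $\Omega(2^{n/2}/n^{1/4})$. The minimum size of such a refutation is $2^{n/2}n^{O(1)}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{main}. The proof of Lemma \ref{last} applies unchanged, so two circuits of the refutation, of sizes $s_1$ and $s_2$, yield a DNNF for $\Q_N$ of size $O(s_1s_2)$. It remains to show that such a DNNF has at least $\binom Nh=\Omega(2^N/\sqrt N)$ gates for $N\ge2$. We follow the argument of Jerrum and Snir \cite{JS82} for the permanent.

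A \emph{proof tree} is obtained by unfolding the circuit from the output, keeping both inputs of each $\wedge$-gate and one input of each $\vee$-gate, without reaching a constant $0$. No variable occurs at two of its leaves. Setting its positive leaves to $1$ and all other variables to $0$ gives a model. So the positive leaves of every proof tree form a permutation matrix, and every permutation matrix arises in this way.

Fix one tree for each matrix, and descend from its root through gates with more than $N/2$ positive leaves below them. We end at an $\wedge$-gate $g$ whose inputs have $a,b\le h$ positive leaves below them, with $a+b>N/2$. If two trees contain $g$, exchanging their subtrees below one input of $g$ gives proof trees again. Hence $g$ determines the rows and columns covered by the positive leaves below each input. Since $a$, $b$ and $N-a-b$ are all at most $h$, the descent ends at $g$ for at most $a!\,b!\,(N-a-b)!\le h!\,(N-h)!$ matrices.
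\end{proof}

\subsection{More pigeons}

For $m>n+1$ the formula $\php^m_n$ is not minimally unsatisfiable, and the proof of Lemma \ref{last} fails. We use an earlier join instead.

\begin{theorem}
For all $m>n\ge3$, every OBDD refutation of $\php^m_n$, with reordering allowed, contains an OBDD of size at least $2^{\lfloor(n+1)/4\rfloor}-1$.
\end{theorem}

\begin{proof}
Put $s=\lfloor(n+1)/4\rfloor$ and $k=3s-1$, so that $k+s\le n$. Call a set of clauses \emph{flexible} if, for every set of $k$ columns, it has a model with all its ones in these columns. Single clauses are flexible, and unsatisfiable sets are not. So the first CNF $F$ of the refutation that is not flexible is the join of flexible CNFs $F_1,F_2$ with a common order. Let $K$ be a set of $k$ columns witnessing that $F$ is not flexible.

Sort the rows active for $F$ by the position in the order of the $s$-th cell of the row. Treat them in turn, giving each a single one in a column of $K$ without violating a negative clause of $F$. This must fail at some row $p$. Then for every $j\in K$ there is an earlier row $q_j$ whose one is in column $j$, with $\lnot P_{q_jj}\vee\lnot P_{pj}\in F$. The rows $q_j$ are distinct.

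Take the cut just after the $s$-th cell of row $p$. Row $p$ has exactly $s$ white cells, and every row $q_j$ has at least $s$. So $P_{pj}$ is black for at least $2s-1$ columns $j\in K$. Associate a clause of $F$ with each of these columns:
\begin{itemize}
\item if $P_{q_jj}$ is white, take the crossing clause $\lnot P_{q_jj}\vee\lnot P_{pj}$ (first type);
\item if $P_{q_jj}$ is black, take the positive clause of row $q_j$ (second type).
\end{itemize}
One CNF $F_i$ contains the clauses associated with a set $J$ of $s$ such columns.

Let $\beta:J\to\{\text{white},\text{black}\}$. For $j\in J$ of the first type, set the cell of color $\beta(j)$ of its clause to $1$. For $j$ of the second type with $\beta(j)$ black, set $P_{q_jj}=1$. Then, for each remaining $j\in J$ in turn, put a one in a white cell of row $q_j$ in a column that is still empty. This is possible because fewer than $s$ columns are occupied.

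We have used $s$ columns, with a single one in each. By flexibility, $F_i$ has a model with all its ones in $k$ other columns. Erase the ones of that model in the rows $q_j$ with $j\in J$ of the second type, and add our $s$ ones. The result is a model of $F_i$, in which each of these rows has exactly one $1$, of color $\beta(j)$. The $2^s$ models obtained in this way are pairwise separated by (C) or (R). Apply Lemma \ref{fool}.
\end{proof}

\section{Conclusions}\label{concl}

The smallest refutation of $\php_n$ by joins of OBDDs has size $\Theta(n^22^{n/2})$. An optimal refutation, up to a constant factor, reads the matrix row by row and divides the holes evenly between the two arguments of the last join. Changing the order during the refutation gains at most a constant factor, and passing to structured DNNFs gains at most a polynomial factor. With more pigeons, OBDD refutations still require size $\Omega(2^{n/4})$. We do not know the optimal base in that case.

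\end{document}
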